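\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\um}{\underline{m}}
\newcommand{\ur}{\underline{r}}
\newcommand{\Dhat}{\widehat{\Delta}}
\newcommand{\Dor}{\widehat{\Delta}_{\mathrm{or}}}
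\newcommand{\PCF}{\Pi_\Delta^{\mathrm{CF}}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Bayesian cross-fitting with many folds:\\ Sharp thresholds for doubly robust inference on treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the number of folds $K$ may grow in the doubly robust debiased Bayesian procedure of Sert, Chakrabortty and Bhattacharya, whose Bernstein--von Mises (BvM) theorem for the average treatment effect assumes that $K$ is fixed. We work under overlap, moment and product-rate conditions, with $K=o(n/\log n)$ and propensity fits that do not use the outcomes. Suppose the outcome posteriors arise from a non-random prior and a regular likelihood, and contract in all folds simultaneously at rate $\varepsilon_n$ in $L_2$ and rate $a_n\in[\varepsilon_n,1]$ in supremum norm. Then the BvM theorem holds for all such priors if and only if
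\[
a_n^2\,\varepsilon_n^2\,\min(K,\,n\varepsilon_n^2)\;\to\;0 .
\]
When $a_n=\varepsilon_n=o(n^{-1/6})$, the entire range of $K$ is therefore allowed. Learners that need not obey Bayes' rule require $K\varepsilon_n^2\to0$. For necessity, we construct variable selection priors with Poisson--Dirichlet weights in one fixed randomized trial. If the displayed quantity diverges, the coverage of the resulting equal-tailed credible intervals tends to zero, although the propensity score is known and the likelihood is correct.
\end{abstract}

\section{Introduction}\label{sec_intro}

Estimating the {\it average treatment effect} (ATE) usually involves fitting two nuisance functions, the outcome regression and the propensity score. Doubly robust estimators \citep{robins1994} tolerate slow convergence of one fit when the other is accurate. {\it Cross-fitting} \citep{chernozhukov2018} removes restrictions on the complexity of the fits: the sample is divided into $K$ folds, and each fold is evaluated with functions learned from the others.

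\citet{sert2025} gave a Bayesian version of this scheme, the {\it doubly robust debiased Bayesian} (DRDB) procedure. It takes one draw from each nuisance posterior per fold, forms a posterior for the ATE from summary statistics of that fold, and averages over folds. Their Bernstein--von Mises (BvM) theorem asks for little beyond contraction of the nuisance posteriors at rates whose product is $o(n^{-1/2})$, and it assumes that $K$ is fixed. There are reasons to want $K$ large, since each posterior then sees nearly all the data and the answer averages over more draws. However, the errors of different folds are dependent, and their proof, which treats one fold at a time, does not control this dependence.

For frequentist learners, the dependence is usually controlled by assuming {\it algorithmic stability} \citep{bayle2020,chen2022}. The closest result is that of \citet{velez2026}. With nuisance rates $o(n^{-1/4})$, he allows $K=O(\sqrt n)$ in pooled double machine learning, and any $K$ under an additional stability condition. The learners in DRDB are posteriors, which suggests a different question: {\it how many folds do Bayes' rule and a contraction rate permit, with no further condition on the prior?}

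We answer this question for non-random priors and regular likelihoods, such as the Gaussian likelihood with a fixed variance. Let $\varepsilon_n$ and $a_n\le 1$ be the $L_2$ and supremum-norm contraction rates of the outcome posteriors, holding simultaneously over folds, and define
\begin{equation}\label{eq_rho}
\rho_n~:=~a_n\,\varepsilon_n\sqrt{\min(K,\,n\varepsilon_n^2)} .
\end{equation}
Under the standing conditions (overlap, moments, the product rate, outcome-free propensity fits and $K=o(n/\log n)$), dependence between folds moves the DRDB posterior by $\Op(\rho_n)+\op(1)$ standard errors, whatever the prior (Theorem~\ref{thm_upper}). Conversely, for {\it every} choice of $(K,\varepsilon_n,a_n)$ with $\rho_n$ bounded away from zero, some priors move it by this order (Theorem~\ref{thm_lower}). Table~\ref{tab} compares the resulting thresholds with the one for unrestricted learners. One consequence is that the fixed $K$ in the theorem of \citet{sert2025} cannot be replaced by any diverging sequence, however slow, unless its other hypotheses are strengthened (Corollary~\ref{cor_sharp}).

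\begin{table}[ht]
\centering
\caption{Necessary and sufficient conditions for the BvM theorem to hold over each class of outcome learners, under Assumptions~\ref{as_causal} and~\ref{as_rates}. The last two rows also impose Assumption~\ref{as_bayes}.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Outcome learner & Sharp condition & Every $K=o(n/\log n)$ works if\\
\midrule
Unrestricted & $K\varepsilon_n^2\to0$ & $\varepsilon_n=O(\sqrt{\log n/n})$\\
Posterior, $a_n=1$ & $\min(K\varepsilon_n^2,\,n\varepsilon_n^4)\to0$ & $\varepsilon_n=o(n^{-1/4})$\\
Posterior, $a_n=\varepsilon_n$ & $\min(K\varepsilon_n^4,\,n\varepsilon_n^6)\to0$ & $\varepsilon_n=o(n^{-1/6})$\\
\bottomrule
\end{tabular}
\end{table}

The upper bound rests on a {\it reciprocity} between training and test points, which holds because the marginal likelihood is symmetric in the observations. The lower bound uses priors whose posteriors concentrate on a few competing explanations of the data. The margin by which the best explanation wins is random and is shared by all folds, so it shifts all $K$ estimates together.

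Section~\ref{sec_setup} gives the setup. Section~\ref{sec_method} recalls DRDB and constructs the example. Section~\ref{sec_theory} states the results and compares them with earlier work, and Section~\ref{sec_disc} concludes. The proofs are in the Supplement (Sections~\ref{supp_prelim}--\ref{supp_lemmas}).

\section{Setup and preliminary causal assumptions}\label{sec_setup}

\subsection{Data and notation}
We observe $n$ i.i.d.\ copies of $Z=(Y,X,T)$, where $T\in\{0,1\}$ is the treatment, $X$ holds the covariates, and $Y=Y(T)$ for potential outcomes $Y(0),Y(1)$. The law $P$ of $Z$ may depend on $n$. We write $P_t$ for the law of $Z$ given $T=t$, $p_t:=P(T=t)$ and $Pf:=\int f\,dP$. Unless stated otherwise, $\|\cdot\|_2$ is the $L_2(P)$ norm. A dagger marks a true value and an underline marks a draw. Constants $c,C\in(0,\infty)$ do not depend on $n$ and may change between lines.

\subsection{Identification}
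\begin{assumption}[Causal and moment conditions]\label{as_causal}
Given $X$, the treatment is independent of $\{Y(0),Y(1)\}$, and $c\le P(T=1\mid X)\le1-c$. Also $\E Y^4\le C$ and $c\le\Var(Y\mid X,T)\le C$.
\end{assumption}

Let $m_t^\dagger(x):=\E(Y\mid X=x,T=t)$ be the regression function and $r_t^\dagger(x):=p_t/P(T=t\mid X=x)$ the density ratio. Thus $P_t(r_t^\dagger h)=Ph$ for functions $h$ of $X$, and the ATE is $\Delta^\dagger=P(m_1^\dagger-m_0^\dagger)$. With $\xi:=Y-m_T^\dagger(X)$, the efficient {\it oracle} estimator \citep{hahn1998} is
\[
\Dor:=\frac1n\sum_{i=1}^n\Big\{m_1^\dagger(X_i)-m_0^\dagger(X_i)+\frac{T_i\,r_1^\dagger(X_i)\xi_i}{p_1}-\frac{(1-T_i)\,r_0^\dagger(X_i)\xi_i}{p_0}\Big\}.
\]
Its variance is $V/n$, where $V:=\Var\{(m_1^\dagger-m_0^\dagger)(X)\}+V_1/p_1+V_0/p_0$ and $V_t:=P_t\{(r_t^\dagger\xi)^2\}$. By Assumption~\ref{as_causal}, $V$ is bounded away from zero and infinity.

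\section{Methodology}\label{sec_method}

\subsection{DRDB with a growing number of folds}
Split the indices, independently of the data, into $K=K_n$ folds $\calI_1,\dots,\calI_K$ of size $b:=n/K$. Fold $k$ contains $n_{kt}$ units of arm $t$, and $\widetilde p_{kt}:=n_{kt}/b$. Let $\bbP_k$ and $\bbP_{kt}$ denote averages over the fold and over these units, respectively. From the data outside fold $k$, draw $\um_t^{(k)}$ and $\ur_t^{(k)}$ once for each $t$.

Let $v_k$ be the sample variance of $\um_1^{(k)}(X)-\um_0^{(k)}(X)$ over fold $k$, and let $v_{kt}$ be that of $W_{kt}:=\ur_t^{(k)}(X)\{Y-\um_t^{(k)}(X)\}$ over its arm-$t$ units. The posterior of fold $k$ \citep[Propositions 1--2]{sert2025} is the law of
\begin{equation}\label{eq_fold}
\bbP_k\big(\um_1^{(k)}-\um_0^{(k)}\big)+\bbP_{k1}W_{k1}-\bbP_{k0}W_{k0}
+\sqrt{\frac{v_k}{b}}\;\mathsf t_{b-1}+\sum_{t=0,1}\sqrt{\frac{v_{kt}}{n_{kt}}}\;\mathsf t_{n_{kt}-1},
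\end{equation}
where the three $\mathsf t_\nu$ are independent Student variables. The DRDB posterior $\PCF$ is the law of the average of independent draws from the $K$ fold posteriors. We denote its center of symmetry by $\Dhat$, and say that {\it the BvM theorem holds} if
\begin{equation}\label{eq_bvm}
\dTV\big\{\PCF,\ \calN(\Dor,V/n)\big\}~=~\op(1).
\end{equation}
Probabilities refer to the data and the nuisance draws. For fixed $K$, \eqref{eq_bvm} is the conclusion of Theorem 2(a) of \citet{sert2025}.

\subsection{A randomized trial and a family of priors}\label{sec_example}

\paragraph{The trial.} Let $P^\circ$ be the following law, which does not depend on $n$. The covariate is $X=(U,B_1,B_2,\dots)$, where $U$ is uniform on $[0,1]$ and the {\it markers} $B_\ell$ are Bernoulli$(1/2)$. The treatment is Bernoulli$(1/2)$, the potential outcomes are $\calN(0,1)$, and all these variables are independent. Reading the markers as binary digits identifies $X$ with a uniform point of $[0,1]^2$. Here $m_t^\dagger=0$, $r_t^\dagger=1$ and $\Delta^\dagger=0$. We treat $m_0^\dagger$ as known and use the correct likelihood $\calN\{m_1(X),1\}$ in the treated arm.

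\paragraph{The priors.} Let $0<\varepsilon_n\le a_n\le1$ and let $J\ge1$ be an integer. Put
\begin{equation}\label{eq_tuning}
q:=\frac{\varepsilon_n^2}{Ja_n^2},\qquad R_j:=[(j-1)q,\,jq),\qquad \gamma:=\tfrac12\min\big\{1,\,(a_n^2bq)^{-1/2}\big\}.
\end{equation}
The prior states that one marker raises the outcome in each of $J$ subgroups:
\begin{equation}\label{eq_prior}
m_1(X)=a_n\sum_{j=1}^J\one\{U\in R_j\}\,B_{\ell_j},\qquad \ell_1,\dots,\ell_J\text{ independent},\qquad \pi(\ell_j=\ell)\propto\Gamma_{j\ell}^{-1/\gamma}.
\end{equation}
For each $j$, the sequence $\Gamma_{j1}<\Gamma_{j2}<\cdots$ is a realization of a unit-rate Poisson process, fixed before the data are seen. The weights are thus realizations of the Poisson--Dirichlet law with parameters $(\gamma,0)$ \citep{pitman1997}. Every function in \eqref{eq_prior} satisfies $\|m_1\|_2\le\varepsilon_n$ and $\|m_1\|_\infty\le a_n$, so every posterior contracts at these rates.

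\section{Theory}\label{sec_theory}

\subsection{Reduction to one remainder term}

\begin{assumption}[Folds and nuisance draws]\label{as_rates}\leavevmode
\begin{itemize}
\item[(a)] $K\ge2$ divides $n$, and $b/\log n\to\infty$.
\item[(b)] Apart from randomization independent of the data, $\um_t^{(k)}$ depends only on $(Z_i)_{i\notin\calI_k}$, and $\ur_t^{(k)}$ only on $(X_i,T_i)_{i\notin\calI_k}$.
\item[(c)] For sequences $\varepsilon_n,\varepsilon_{r,n}\to0$ with $\sqrt n\,\varepsilon_n\varepsilon_{r,n}\to0$,
\[
\max_{k,t}\|\um_t^{(k)}-m_t^\dagger\|_2=\Op(\varepsilon_n),\quad
\max_{k,t}\|\ur_t^{(k)}-r_t^\dagger\|_2=\Op(\varepsilon_{r,n}),\quad
\max_{k,t}\|\ur_t^{(k)}\|_\infty=\Op(1).
\]
\end{itemize}
\end{assumption}

\begin{remark}
Part (a) covers nearly every $K$ for which DRDB is defined. If $b\le\log n$, then under $P^\circ$ the probability $(1-2^{-b})^K$ that all folds contain a treated unit tends to zero. Part (b) holds by the design of DRDB. For fixed $K$, the rates in (c) are ordinary posterior contraction rates. For growing $K$, they hold if the expected posterior mass outside a ball of the stated order is $o(1/K)$.
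\end{remark}

Write $h_{kt}:=\um_t^{(k)}-m_t^\dagger$, and define
\begin{equation}\label{eq_A}
A_t~:=~\frac1K\sum_{k=1}^K\big\{(\bbP_k-P)h_{kt}-(\bbP_{kt}-P_t)(r_t^\dagger h_{kt})\big\}.
\end{equation}

\begin{proposition}\label{prop_reduction}
Under Assumptions~\ref{as_causal} and~\ref{as_rates},
\[
\Dhat-\Dor=A_1-A_0+\op(n^{-1/2})\qquad\text{and}\qquad \dTV\big\{\PCF,\ \calN(\Dhat,V/n)\big\}=\op(1).
\]
Hence the BvM theorem holds if and only if $\sqrt n(A_1-A_0)=\op(1)$.
\end{proposition}

Many folds therefore leave the shape and spread of the posterior intact. Only its location is at risk, and only through the outcome draws.

\subsection{Main results}

\begin{assumption}[Bayesian outcome learners]\label{as_bayes}\leavevmode
\begin{itemize}
\item[(a)] For each $t$ there are a non-random prior, which may depend on $n$, and a working density $f\{y\mid m(x)\}$. Given the data, the $\um_t^{(k)}$ are independent draws from the posteriors based on the arm-$t$ units outside fold $k$.
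\item[(b)] There are functions $s_t,F_t$ of $z=(y,x)$ such that, for all $m=m_t^\dagger+h$ in the support of the prior, $L_h(z):=\log[f\{y\mid m(x)\}/f\{y\mid m_t^\dagger(x)\}]$ satisfies
\begin{equation}\label{eq_lik}
\begin{gathered}
|L_h(z)-s_t(z)h(x)|\le F_t(z)h(x)^2,\qquad |s_t|\le F_t,\\
\E(s_t\mid X)=0,\qquad \E(s_t^2\mid X)\ge c,\qquad \E(e^{\lambda F_t}\mid X)\le C_\lambda\ \text{ for each }\lambda>0.
\end{gathered}
\end{equation}
The expectations are under $P_t$.
\item[(c)] $\max_{k,t}\|h_{kt}\|_\infty=\Op(a_n)$, where $\varepsilon_n\le a_n\le1$.
\end{itemize}
\end{assumption}

\begin{remark}
Part (b) holds for a Gaussian working likelihood with any fixed variance $\varsigma^2$ when the errors $\xi$ are conditionally sub-Gaussian with a common constant: take $s_t=\xi/\varsigma^2$ and $F_t=(1+|\xi|)/\varsigma^2$. The errors need not be Gaussian or homoscedastic. By Taylor's theorem, it also holds for the Bernoulli likelihood when all success probabilities lie in $[c,1-c]$. With $a_n=1$, part (c) only asks that the errors of the draws be bounded.
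\end{remark}

\begin{theorem}[Upper bound for all priors]\label{thm_upper}
Under Assumptions~\ref{as_causal}--\ref{as_bayes}, with $\rho_n$ as in \eqref{eq_rho},
\[
\sqrt n\,(\Dhat-\Dor)~=~\Op(\rho_n)+\op(1).
\]
If $\rho_n\to0$, the BvM theorem holds and equal-tailed credible intervals have asymptotically nominal coverage.
\end{theorem}

\begin{theorem}[Matching examples]\label{thm_lower}
Let $K$ satisfy Assumption~\ref{as_rates}(a). Let $0<\varepsilon_n\le a_n\le1$, with $\varepsilon_n\to0$ and $\liminf\rho_n>0$. In the trial $P^\circ$, use the true density ratios, or any draws of them that satisfy Assumption~\ref{as_rates}. Then Assumptions~\ref{as_causal}--\ref{as_bayes} hold for all priors of the form \eqref{eq_prior}. Moreover:
\begin{itemize}
\item[(a)] For each $\eta>0$, there are $c_\eta>0$ and a sequence of such priors with
\[
\liminf_{n\to\infty}\ \bbP\big\{\sqrt n\,|\Dhat-\Dor|\ge c_\eta\,\rho_n\big\}~\ge~1-\eta .
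\]
\item[(b)] If $\rho_n\to\infty$, there is a sequence of such priors for which $\sqrt n\,|\Dhat-\Delta^\dagger|\to\infty$ in probability. For these priors, the coverage of the equal-tailed credible interval of any fixed level in $(0,1)$ tends to zero.
\end{itemize}
\end{theorem}

\begin{corollary}[The sharp threshold]\label{cor_sharp}
Let $K$ satisfy Assumption~\ref{as_rates}(a).
\begin{itemize}
\item[(a)] Given $0<\varepsilon_n\le a_n\le1$ with $\varepsilon_n\to0$, the BvM theorem holds for all laws and learners satisfying Assumptions~\ref{as_causal}--\ref{as_bayes} if and only if $\rho_n\to0$.
\item[(b)] If $K\to\infty$ at any rate, there are priors whose supports shrink uniformly to the truth, for which the coverage in the trial $P^\circ$ tends to zero.
\end{itemize}
\end{corollary}

The next result shows what is lost without Bayes' rule. Its example has $L_2$ and supremum-norm errors both bounded by $\varepsilon_n$.

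\begin{proposition}[Unrestricted learners]\label{prop_generic}
Under Assumptions~\ref{as_causal} and~\ref{as_rates}, the BvM theorem holds if $K\varepsilon_n^2\to0$. Conversely, let $K$ satisfy Assumption~\ref{as_rates}(a), with $\varepsilon_n\to0$ and $\liminf K\varepsilon_n^2>0$. In the trial $P^\circ$, use the true $r_t^\dagger$ and $m_0^\dagger$, and set
\[
\um_1^{(k)}(x):=\varepsilon_n\,\phi(x)\sin\Big\{b^{-1/2}\sum_{i\notin\calI_k}T_i\phi(X_i)\Big\},\qquad \phi(X):=2B_1-1 .
\]
Then $\sqrt n(\Dhat-\Dor)/(\varepsilon_n\sqrt K)$ converges in law to $\frac12e^{-1/4}\cos\Theta$, where $\Theta$ is uniform on $[0,2\pi]$, and the BvM theorem fails.
\end{proposition}

\begin{remark}[Robustness of the examples]\label{rem_robust}
The failure is not caused by the use of a single draw: conclusions (a) and (b) of Theorem~\ref{thm_lower} also hold with posterior means. Nor is it caused by the small support of \eqref{eq_prior}. They remain true if each prior $\pi_n$ is replaced by $(1-w_n)\pi_n+w_n\pi_n'$, where $w_n=e^{-3n\varepsilon_n^2}$ and $\pi_n'$ is an arbitrary non-random prior. Both claims are proved in Section~\ref{supp_main}.
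\end{remark}

\subsection{Comparison with stability-based analyses}

Bounding the covariance between folds by the influence of one training point is a standard device for cross-validation \citep{kumar2013,bayle2020}, and our proof starts with it. \citet{velez2026} assumes that this influence is $o(n^{-1/2})$ in $L_2$; \citet{chen2022} use a related assumption to dispense with sample splitting. For priors supported on bounded functions within $\varepsilon_n$ of the truth, expansion \eqref{eq_E2} below shows that one observation moves the posterior mean by $O(\varepsilon_n^2)$. Stability arguments of this kind thus lead to the condition $n\varepsilon_n^4\to0$.

Theorem~\ref{thm_upper} improves both this condition and the elementary condition $K\varepsilon_n^2\to0$ by the factor $a_n^2$. The gain arises because only the {\it covariates} of a held-out point enter \eqref{eq_A}, so its outcome can be averaged out. For example, at $a_n=\varepsilon_n=n^{-1/5}$, with a sufficiently accurate propensity score, unrestricted learners need $K=o(n^{2/5})$, while posteriors allow every $K=o(n/\log n)$.

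On the negative side, \citet{nachum2025} construct learning rules for which $K$-fold cross-validation is, up to a constant, no more accurate than one held-out fold. Proposition~\ref{prop_generic} is an instance of this known phenomenon and serves as a benchmark. \citet{velez2026} finds a different failure of fold averaging at $K\asymp\sqrt n$, which occurs even with known nuisances and is absent for the ATE. We know of no earlier lower bound of the type in Theorem~\ref{thm_lower}, where the learner must be a posterior with prescribed contraction rates. The weights in \eqref{eq_prior} come from the random energy model of spin glass theory \citep{derrida1981,ruelle1987}, and we borrow their well-known invariance under reweighting \citep{bolthausen1998}.

\section{Concluding discussion}\label{sec_disc}

Under Assumptions~\ref{as_causal}--\ref{as_bayes}, the quantity $\rho_n$ decides whether the BvM theorem for DRDB extends to a growing number of folds for all priors. The restriction matters when the outcome model is learned slowly and the analysis relies on an accurate propensity score. In that case, a supremum-norm rate for the outcome posterior permits many more folds.

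The examples are worst cases, with priors that depend on $n$. We do not claim that any particular prior in common use fails. The upper bound does not cover priors on an unknown error variance, or priors tuned on the training data. Some restriction on the latter is unavoidable, since the learner in Proposition~\ref{prop_generic} is the posterior of a data-dependent point mass.

\clearpage
\section*{\centering Supplement}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section~\ref{supp_prelim} states three lemmas, Section~\ref{supp_main} derives the main results from them, and Section~\ref{supp_lemmas} proves the lemmas.

\section{Preliminary results}\label{supp_prelim}

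{\bf Notational conventions.} We condition on the partition throughout. Let $\mathbf T:=(T_1,\dots,T_n)$ and
\[
\calG:=\Big\{\max_{k,t}|\widetilde p_{kt}-p_t|\le\sqrt{\log n/b}\Big\}.
\]
Hoeffding's inequality gives $\bbP(\calG^c)\le2K/n^2\to0$. On $\calG$, for large $n$, every $n_{kt}\ge p_tb/2$. For a distribution $\Pi$ on functions, $\Pi h(x)$ and $\Pi h^2(x)$ are the first two moments of $h(x)$ under $\Pi$.

The first two lemmas share the following setting. Observations $Z_i$, each containing a covariate $X_i$, are i.i.d.\ from a law $Q$, and $L_2$ norms refer to $Q$. A prior $\Pi$ is supported on a set $\calH$ of functions with $\|h\|_2\le\varepsilon$ and $\|h\|_\infty\le a$, where $a\le M$. Each observation reweights it by $e^{L_h(Z_i)}$, where $L_h$ satisfies \eqref{eq_lik} under $Q$ for some $s$ and $F$. Constants depend only on $M$ and on the constants in \eqref{eq_lik}.

\begin{lemma}[Influence of one covariate]\label{lem_influence}
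Let $\Pi_N$ be the posterior given $Z_1,\dots,Z_N$, and define
\[
\calK_N(x,x'):=\E\{\Pi_Nh(x')\mid X_N=x\}-\E\{\Pi_Nh(x')\}.
\]
Then $\|\calK_N\|_{L_2(Q\otimes Q)}^2\le Ca^2\varepsilon^2\min(\varepsilon^2,1/N)$.
\end{lemma}

\begin{lemma}[Cross-fitted posterior draws]\label{lem_cross}
Divide the observations into $K$ folds, each of size at least $N_0$, with empirical measures $\mathbb Q_k$. Given the data, draw $h_1,\dots,h_K$ independently from the posteriors that omit folds $1,\dots,K$, respectively. For any bounded function $\omega$ of $X$,
\[
\E\Big[\Big\{\frac1K\sum_{k=1}^K(\mathbb Q_k-Q)(\omega h_k)\Big\}^2\Big]
~\le~C\|\omega\|_\infty^2\Big\{\frac{\varepsilon^2}{KN_0}+a^2\varepsilon^2\min\Big(\varepsilon^2,\frac1{N_0}\Big)\Big\}.
\]
\end{lemma}

The third lemma describes one subgroup under the prior \eqref{eq_prior}, with its weights treated as random.

\begin{lemma}[A shift common to all folds]\label{lem_shift}
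Let $0<\gamma\le1/2$ and $0<a\le1$. Let each of $y_1,\dots,y_N$ be either identically zero or $\calN(-a^2/4,a^2/4)$. Let $(\Gamma_\ell)_{\ell\ge1}$ be a unit-rate Poisson process, and let $\sigma^1,\sigma^2,\dots$ be uniform on $\{-1,1\}^N$. Assume all these variables are independent. For $I\subset\{1,\dots,N\}$, draw $\widehat\sigma^I$ by selecting $\sigma^\ell$ with probability proportional to
\[
\Gamma_\ell^{-1/\gamma}\exp\Big(\sum_{i\notin I}y_i\sigma_i^\ell\Big).
\]
There is a standard exponential variable $\Gamma^*$, a function of $(y,\Gamma,\sigma)$ that does not depend on $I$, with the following property. For all $I$, $i\in I$ and $x>0$, we have $\E(\widehat\sigma_i^I\mid\Gamma^*=x)=0$ if $y_i\equiv0$, and otherwise
\[
\E(\widehat\sigma_i^I\mid\Gamma^*=x)~\le~-\gamma a^2\big\{c_0-C_0\,x\exp(\gamma^2a^2|I|)\big\},
\]
where $c_0,C_0>0$ are absolute constants.
\end{lemma}

We also use the {\it Kolmogorov--Rogozin inequality} \citep{rogozin1961}. Write $\mathcal Q(S,\delta):=\sup_x\bbP(x\le S\le x+\delta)$. For independent $S_1,\dots,S_J$ and $\delta>0$, with an absolute constant $C$,
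\begin{equation}\label{eq_KR}
\mathcal Q\Big(\sum_jS_j,\,\delta\Big)~\le~C\Big[\sum_j\{1-\mathcal Q(S_j,\delta)\}\Big]^{-1/2}.
\end{equation}

\section{Proofs of the main results}\label{supp_main}

\begin{proof}[Proof of Proposition~\ref{prop_reduction}]
Put $u_{kt}:=\ur_t^{(k)}-r_t^\dagger$. For a large constant $M$, replace by the true function any draw that violates $\|h_{kt}\|_2\le M\varepsilon_n$, $\|u_{kt}\|_2\le M\varepsilon_{r,n}$ or $\|\ur_t^{(k)}\|_\infty\le M$. This preserves Assumption~\ref{as_rates}(b), and it changes the procedure with arbitrarily small probability. We may therefore assume these bounds.

{\bf Analysis of the center.} Since $W_{kt}=(r_t^\dagger+u_{kt})(\xi-h_{kt})$ in arm $t$ and $P_t(r_t^\dagger h)=Ph$, we have $\Dhat-\Dor=(A_1+E_1-E_1')-(A_0+E_0-E_0')$, where
\[
E_t:=\frac1K\sum_k\bbP_{kt}\big[\{u_{kt}+(1-\widetilde p_{kt}/p_t)r_t^\dagger\}\xi\big],\qquad
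E_t':=\frac1K\sum_k\bbP_{kt}(u_{kt}h_{kt}).
\]
Given $\mathbf T$, the arm-$t$ units in fold $k$ are i.i.d.\ from $P_t$ and independent of $(u_{kt},h_{kt})$. Hence $E_t'=\Op(\varepsilon_n\varepsilon_{r,n})$ by the Cauchy--Schwarz and Markov inequalities. Given all covariates, treatments and density-ratio draws, the $\xi_i$ are independent and centered, by Assumption~\ref{as_rates}(b). Therefore
\[
\E(E_t^2\one_\calG)\le\frac{C}{K^2b}\sum_k\big\{\varepsilon_{r,n}^2+\E(\widetilde p_{kt}-p_t)^2\big\}\le\frac Cn\Big(\varepsilon_{r,n}^2+\frac1b\Big).
\]
This proves the expansion.

{\bf Analysis of the spread.} By \eqref{eq_fold}, $\PCF$ is a mixture of the laws $\calN(\Dhat,\widetilde V/n)$, with
\[
\widetilde V:=\frac1K\sum_k\Big(v_k\zeta_k+\sum_t\frac{v_{kt}\zeta_{kt}}{\widetilde p_{kt}}\Big).
\]
Each mixing variable $\zeta$ has the law of $\nu/\chi^2_\nu$, where $\nu\ge cb$ on $\calG$, so $\E|\zeta-1|\le Cb^{-1/2}$. The difference $W_{kt}-r_t^\dagger\xi=u_{kt}\xi-\ur_t^{(k)}h_{kt}$ has second moment at most $C(\varepsilon_n^2+\varepsilon_{r,n}^2)$ under $P_t$, and $r_t^\dagger\xi$ has a bounded fourth moment. Since the sample standard deviation is a seminorm, on $\calG$ we obtain
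\[
\E(|v_{kt}-V_t|\mid\mathbf T)\le C(\varepsilon_n+\varepsilon_{r,n}+b^{-1/2}).
\]
Similarly, $\E|v_k-\Var\{(m_1^\dagger-m_0^\dagger)(X)\}|\le C(\varepsilon_n+b^{-1/2})$. Thus $\E(|\widetilde V-V|\one_\calG)\to0$. The second claim follows from the convexity of $\dTV$ and the bound $\dTV\{\calN(0,v),\calN(0,1)\}\le C|v-1|$. Finally, $\dTV\{\calN(\Dhat,V/n),\calN(\Dor,V/n)\}$ tends to zero exactly when $\sqrt n(\Dhat-\Dor)$ does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Fix $t$, and let $\calH:=\{h:\|h\|_2\le M\varepsilon_n,\ \|h\|_\infty\le Ma_n\}$. For large $M$, all $h_{kt}$ lie in $\calH$ with probability close to one; in particular, $\calH$ has positive prior mass. Replace each draw outside $\calH$ by a fresh draw from its posterior conditioned on $\calH$. The resulting functions are independent draws from the posteriors of the prior conditioned on $\calH$. We may therefore assume that the prior is supported on $\calH$.

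We apply Lemma~\ref{lem_cross} to the two parts of \eqref{eq_A}. For the first, take $Q=P$, $\omega=1$ and $N_0=b$, and multiply $L_h,s_t,F_t$ by $\one\{T=t\}$. Overlap ensures that \eqref{eq_lik} then holds under $P$. For the second, condition on $\mathbf T$ in $\calG$, keep only the arm-$t$ units, and take $Q=P_t$, $\omega=r_t^\dagger$ and $N_0=p_tb/2$. Together these give
\begin{equation}\label{eq_moment}
n\,\E(A_t^2\one_\calG)~\le~C\big\{\varepsilon_n^2+a_n^2\varepsilon_n^2\min(K,n\varepsilon_n^2)\big\}.
\end{equation}
Proposition~\ref{prop_reduction} now yields the bound and the BvM theorem. Coverage follows from Lyapunov's central limit theorem for $\Dor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
The assumptions hold by construction.

\underline{Roadmap.} {\it We first treat the prior weights as random. Then $nA_1$ is a sum of $J$ conditionally independent subgroup terms. Lemma~\ref{lem_shift} bounds their fluctuations from below, and \eqref{eq_moment} bounds them from above at the same order. Inequality \eqref{eq_KR} then keeps the sum away from zero. At the end we fix the weights.}

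Fix $J$, write $a:=a_n$, and let the Poisson processes in \eqref{eq_prior} be independent of each other and of the data. All constants below are absolute, although the meaning of ``large $n$'' may depend on $J$. By \eqref{eq_tuning},
\begin{equation}\label{eq_tau}
\tau:=\gamma a^3nq=\frac{\sqrt n}{2}\,a\,\frac{\varepsilon_n}{\sqrt J}\,\sqrt{\min\Big(K,\frac{n\varepsilon_n^2}{J}\Big)}~\ge~\frac{\sqrt n\,\rho_n}{2J}.
\end{equation}
Since $\varepsilon_n\to0$ and $\liminf\rho_n>0$, we have $K\to\infty$ and $nq\to\infty$.

Let $I_{jk}:=\{i\in\calI_k:U_i\in R_j\}$. For $i\in I_{jk}$, write $\um_1^{(k)}(X_i)=a(1+\widehat\sigma_i)/2$ with $\widehat\sigma_i\in\{-1,1\}$. Then $A_0=0$ and
\[
nA_1=\sum_{j=1}^JS_j,\qquad S_j:=\frac a2\sum_k\sum_{i\in I_{jk}}\Big(1-\frac{T_i}{\widetilde p_{k1}}\Big)(1+\widehat\sigma_i).
\]
Let $\calF$ be generated by all $(U_i,T_i)$. Both the prior and the likelihood factorize over subgroups, so the $S_j$ are independent given $\calF$. The marker selected for fold $k$ is chosen without using that fold, so $\E(\widehat\sigma_i\mid\calF)=0$.

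{\bf Lower bound on the fluctuations.} Consider the units in subgroup $j$, and let $B_{i\ell}$ be marker $\ell$ of unit $i$. Put $\sigma_i^\ell:=2B_{i\ell}-1$ and $y_i:=T_i\,a(Y_i-a/2)/2$. Unit $i$ contributes $T_iB_{i\ell}(aY_i-a^2/2)=y_i\sigma_i^\ell+y_i$ to the log-likelihood ratio of marker $\ell$. Thus Lemma~\ref{lem_shift} applies given $\calF$, with $I=I_{jk}$ for fold $k$. Let $\Gamma_j^*$ be the variable it provides.

On $\calG$, for large $n$, the coefficient $1-1/\widetilde p_{k1}$ of a treated unit lies in $[-2,-1/2]$. Writing $N_j$ for the number of treated units in the subgroup and $\theta:=\gamma^2a^2$, we get
\begin{equation}\label{eq_shift}
\E(S_j\mid\calF,\Gamma_j^*=x)-\E(S_j\mid\calF)~\ge~\frac{\gamma a^3}2\Big\{\frac{c_0}2N_j-2C_0x\sum_k|I_{jk}|e^{\theta|I_{jk}|}\Big\}.
\end{equation}
The $|I_{jk}|$ are independent Binomial$(b,q)$ variables as $k$ varies. By \eqref{eq_tuning}, $\theta\le1/4$ and $\theta bq\le1/4$. Differentiating the binomial moment generating function gives
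\[
\E\big(|I_{jk}|e^{\theta|I_{jk}|}\big)=bq\,e^\theta\{1+q(e^\theta-1)\}^{b-1}\le e^{3/4}bq,\qquad
\E\big(|I_{jk}|^2e^{2\theta|I_{jk}|}\big)\le C(bq+b^2q^2).
\]
The sum over $k$ in \eqref{eq_shift} therefore has variance at most $C(nq+n^2q^2/K)=o(n^2q^2)$. With probability tending to one, this sum is at most $3nq$ and $N_j\ge nq/4$, for all $j\le J$. On this event, the right side of \eqref{eq_shift} is at least $c_0\tau/32$ for all $x\le c_0/(96C_0)$. Since $\Gamma_j^*$ is standard exponential given $\calF$, there is an absolute $c_1>0$ such that, with probability tending to one,
\begin{equation}\label{eq_L1}
\E\big\{|S_j-\E(S_j\mid\calF)|\ \big|\ \calF\big\}~\ge~c_1\tau\qquad\text{for all }j\le J.
\end{equation}

{\bf Upper bound on the fluctuations.} For any value of the weights, $S_j/n$ is the term $A_1$ for the prior that keeps only the $j$th summand in \eqref{eq_prior}. That prior is supported on $\{\|h\|_2\le\varepsilon_n/\sqrt J,\ \|h\|_\infty\le a\}$. By \eqref{eq_moment} and \eqref{eq_tau}, for large $n$,
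\[
\E(S_j^2\one_\calG)\le C(n\varepsilon_n^2+\tau^2)\le C\tau^2 .
\]
By Markov's inequality, outside an event of probability $CJ^{-1/3}+o(1)$, we have $\sum_j\Var(S_j\mid\calF)\le J^{4/3}\tau^2$. Then $\Var(S_j\mid\calF)\le2J^{1/3}\tau^2$ for at least $J/2$ indices $j$.

{\bf Anti-concentration.} Condition on a realization of $\calF$ for which this and \eqref{eq_L1} hold. Take one of these indices, and let $S_j'$ be an independent copy of $S_j$. Then $\E|S_j-S_j'|\ge c_1\tau$ by Jensen's inequality, and $\E|S_j-S_j'|^2\le4J^{1/3}\tau^2$. The Paley--Zygmund inequality gives
\[
1-\mathcal Q(S_j,c_1\tau/2)^2~\ge~\bbP(|S_j-S_j'|>c_1\tau/2)~\ge~c_1^2J^{-1/3}/16 .
\]
By \eqref{eq_KR}, $\mathcal Q(nA_1,c_1\tau/2)\le CJ^{-1/3}$. Removing the conditioning and using \eqref{eq_tau}, we conclude that
\begin{equation}\label{eq_anti}
\bbP\Big\{\sqrt n\,|A_1|\le\frac{c_1\rho_n}{8J}\Big\}~\le~CJ^{-1/3}+o(1).
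\end{equation}
The left side is an average over the weights. For each $n$, some realization of the weights attains at most this average. So \eqref{eq_anti} holds for a sequence of non-random priors. By exchangeability of the data, this choice does not depend on the partition.

Part (a) follows from Proposition~\ref{prop_reduction} by taking $CJ^{-1/3}\le\eta$ and $c_\eta=c_1/(16J)$. If $\rho_n\to\infty$, then for each $J$ and all large $n$, \eqref{eq_anti} gives $\bbP(\sqrt n|A_1|\le J)\le2CJ^{-1/3}$. Letting $J=J_n\to\infty$ slowly enough yields $\sqrt n|A_1|\to\infty$ in probability. Part (b) follows, because $\Dor-\Delta^\dagger=\Op(n^{-1/2})$ and, by Proposition~\ref{prop_reduction}, the endpoints of the credible interval are $\Dhat+\Op(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_sharp}]
Sufficiency in (a) is Theorem~\ref{thm_upper}. If $\rho_n\not\to0$, apply Theorem~\ref{thm_lower}(a) along a subsequence and use Proposition~\ref{prop_reduction}. For (b), take $a_n=\varepsilon_n=K^{-1/8}$. Then $\rho_n^2=\min(K^{1/2},nK^{-3/4})\to\infty$, and Theorem~\ref{thm_lower}(b) applies.
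\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_generic}]
After the replacement made in the proof of Proposition~\ref{prop_reduction}, each summand in \eqref{eq_A}, multiplied by $\one_\calG$, has second moment at most $C\varepsilon_n^2/b$. Minkowski's inequality gives $\sqrt nA_t=\Op(\varepsilon_n\sqrt K)$, which proves the first claim.

For the example, note that $K\to\infty$, and define
\[
H_k:=b^{-1/2}\sum_{i\in\calI_k}T_i\phi(X_i),\qquad G_k:=b^{-1/2}\sum_{i\in\calI_k}(1-2T_i)\phi(X_i),\qquad H:=\sum_kH_k .
\]
Since $\max_k|1/\widetilde p_{k1}-2|=\op(1)$,
\[
\frac{\sqrt nA_1}{\varepsilon_n\sqrt K}=\frac1K\sum_kG_k(\sin H\cos H_k-\cos H\sin H_k)+\op(1).
\]
The pairs $(G_k,H_k)$ are i.i.d.\ and asymptotically Gaussian, with variances $1$ and $1/2$ and covariance $-1/2$. Symmetry gives $\E(G_k\cos H_k)=0$. Uniform integrability and Gaussian integration by parts give $\E(G_k\sin H_k)\to-\frac12e^{-1/4}$. By Chebyshev's inequality, the display equals $\frac12e^{-1/4}\cos H+\op(1)$. For each integer $j\ne0$, the characteristic function of $H$ at $j$ is $[\{1+\cos(j/\sqrt b)\}/2]^n\to0$. Hence $H$ is asymptotically uniform modulo $2\pi$, and Proposition~\ref{prop_reduction} completes the proof.
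\end{proof}

\begin{proof}[Proof of the claims in Remark~\ref{rem_robust}]
Using posterior means replaces $S_j$ by its expectation given the data and the weights. This preserves the conditional independence and \eqref{eq_shift}, and does not increase the second moment. Proposition~\ref{prop_reduction} still applies, so the proof of Theorem~\ref{thm_lower} is unchanged.

For the mixture, let $\mathcal M_k(\pi):=\int\exp\{\sum_{i\notin\calI_k}T_iL_h(Z_i)\}\,d\pi(h)$. By Jensen's inequality,
\[
\log\mathcal M_k(\pi_n)\ge\sum_{i\notin\calI_k}T_i\{Y_i\,\pi_nh(X_i)-\pi_nh^2(X_i)/2\}.
\]
The summands have mean at least $-\varepsilon_n^2/4$ and variance at most $2\varepsilon_n^2$. Also $n\varepsilon_n^2\ge\sqrt n\rho_n$. Order the units by fold. Kolmogorov's maximal inequality then shows that $\min_k\mathcal M_k(\pi_n)\ge e^{-n\varepsilon_n^2}$ with probability tending to one. Since $\E\mathcal M_k(\pi_n')=1$, we also have $\sum_k\mathcal M_k(\pi_n')\le Ke^{n\varepsilon_n^2}$ with probability tending to one. On these events, the chance that any fold draws from the $\pi_n'$ component is at most $2Ke^{-n\varepsilon_n^2}\to0$. The draws under the two priors can therefore be coupled to agree with probability tending to one.
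\end{proof}

\section{Proofs of the preliminary lemmas}\label{supp_lemmas}

\begin{proof}[Proof of Lemma~\ref{lem_influence}]
Let $G(z)$ denote a function of the form $Ce^{CF(z)}$, which may change between lines. Its conditional moments given $X$ are bounded. For any distribution $\Pi'$ on $\calH$, put $\Lambda(z;\Pi'):=\log\Pi'e^{L_h(z)}$.

By \eqref{eq_lik}, $|L_h(z)|\le CF(z)|h(x)|$. Moreover,
\[
\Pi'L_h~\le~\Lambda~\le~\Pi'e^{L_h}-1~\le~\Pi'L_h+\Pi'(L_h^2e^{|L_h|}).
\]
Therefore
\begin{equation}\label{eq_E1}
|\Lambda(z;\Pi')-s(z)\,\Pi'h(x)|~\le~G(z)\,\Pi'h^2(x).
\end{equation}
Applying $|e^u-1-u|\le u^2e^{|u|}$ to $u=L_h-\Lambda$, for which $|u|\le CF$, we also obtain
\begin{equation}\label{eq_E2}
\big|e^{L_h(z)-\Lambda(z;\Pi')}-1-s(z)\{h(x)-\Pi'h(x)\}\big|~\le~G(z)\{h^2(x)+\Pi'h^2(x)\}.
\end{equation}
Note that $\|h^2\|_2\le a\varepsilon$ on $\calH$, and hence $\|\Pi'h^2\|_2\le a\varepsilon$.

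{\bf The bound $Ca^2\varepsilon^4$.} The density of $\Pi_N$ with respect to $\Pi_{N-1}$ is $e^{L_h(Z_N)-\Lambda(Z_N;\Pi_{N-1})}$. Since $\E(s\mid X)=0$, \eqref{eq_E2} gives
\[
\E\{\Pi_Nh(x')-\Pi_{N-1}h(x')\mid Z_1,\dots,Z_{N-1},X_N=x\}=\int h(x')g_h(x)\,d\Pi_{N-1}(h),
\]
where $|g_h|\le C(h^2+\Pi_{N-1}h^2)$. By Minkowski's inequality, the right side has $L_2(Q\otimes Q)$ norm at most $Ca\varepsilon^2$. We obtain $\calK_N$ from it by averaging over $Z_1,\dots,Z_{N-1}$ and centering in $x$. Neither operation increases the norm.

{\bf The bound $Ca^2\varepsilon^2/N$.} If $\Psi$ is a symmetric Hilbert-space-valued function of $Z_1,\dots,Z_N$, its projections $\E(\Psi\mid Z_i)-\E\Psi$ are orthogonal and have equal norms. Bessel's inequality gives
\begin{equation}\label{eq_bessel}
\E\|\E(\Psi\mid Z_N)-\E\Psi\|^2\le\E\|\Psi\|^2/N .
\end{equation}
Taking $\Psi=\Pi_Nh$ would give only $\varepsilon^2/N$. We instead apply \eqref{eq_bessel} to two functions of norm $O(a\varepsilon)$. Let $\widetilde s:=s/\E(s^2\mid X)$ and, for fixed $\Pi'$, define
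\[
\psi(x;\Pi'):=\E\{\widetilde s(Z)\Lambda(Z;\Pi')\mid X=x\},\qquad \kappa(x;\Pi'):=\E\{\Lambda(Z;\Pi')\mid X=x\}.
\]
By \eqref{eq_E1},
\begin{equation}\label{eq_small}
\|\Pi'h-\psi(\cdot\,;\Pi')\|_2\le Ca\varepsilon,\qquad \|\kappa(\cdot\,;\Pi')\|_2\le Ca\varepsilon .
\end{equation}
Apply \eqref{eq_bessel} to $\Psi=\Pi_Nh-\psi(\cdot\,;\Pi_N)$, and then condition on $X_N$ alone. This shows that replacing $\Pi_Nh$ by $\psi(\cdot\,;\Pi_N)$ in the definition of $\calK_N$ changes it by at most $Ca\varepsilon/\sqrt N$ in norm.

It remains to bound $\E\{\psi(x';\Pi_N)\mid X_N=x\}$ after centering in $x$. Let $Z'$ be a new observation, and let $\Pi_N'$ be the posterior given $Z_1,\dots,Z_{N-1},Z'$. Factorizing the marginal likelihood of $(Z_N,Z')$ in the two possible orders gives the reciprocity identity
\[
\Lambda(Z_N;\Pi_{N-1})+\Lambda(Z';\Pi_N)~=~\Lambda(Z';\Pi_{N-1})+\Lambda(Z_N;\Pi_N').
\]
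Multiply it by $\widetilde s(Z')$ and take expectations given $X_N=x$ and $X'=x'$. The first term vanishes because $\E(\widetilde s\mid X)=0$. The second becomes $\E\{\psi(x';\Pi_N)\mid X_N=x\}$. The third depends only on $x'$, so centering in $x$ removes it. The fourth equals
\[
\E\{\widetilde s(Z')\kappa(x;\Pi_N')\mid X'=x'\}
=\E\Big(\widetilde s(Z')\big[\E\{\kappa(x;\Pi_N')\mid Z'\}-\E\kappa(x;\Pi_N')\big]\ \Big|\ X'=x'\Big).
\]
Since $\E(\widetilde s^{\,2}\mid X)\le1/c$, the Cauchy--Schwarz inequality, \eqref{eq_bessel} with $\Psi=\kappa(\cdot\,;\Pi_N')$, and \eqref{eq_small} bound its squared norm by $Ca^2\varepsilon^2/N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_cross}]
Let $D_k:=(\mathbb Q_k-Q)(\omega h_k)$. Since $h_k$ is independent of fold $k$, we have $\E D_k^2\le\|\omega\|_\infty^2\varepsilon^2/N_0$.

Fix $k\ne k'$. The draws are conditionally independent, so in $\E(D_kD_{k'})$ we may replace them by the posterior means $\bar h_k,\bar h_{k'}$. Condition on the data outside these two folds, and regard the posterior given those data as a new prior on $\calH$. Then $\bar h_k$ is the posterior mean given fold $k'$, and $\bar h_{k'}$ is the posterior mean given fold $k$.

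The product $D_kD_{k'}$ is the average, over $i$ in fold $k$ and $j$ in fold $k'$, of
\[
\{(\omega\bar h_k)(X_i)-Q(\omega\bar h_k)\}\,\{(\omega\bar h_{k'})(X_j)-Q(\omega\bar h_{k'})\}.
\]
Given $(X_i,X_j)$, the two factors are independent. Let $\mathsf C_i,\mathsf C_j$ be the operators that center a function of $(X_i,X_j)$ in $X_i$ and in $X_j$, respectively. They are commuting orthogonal projections. Define
\[
g(x_i,x_j):=\omega(x_i)\E\{\bar h_k(x_i)\mid X_j=x_j\},\qquad g'(x_i,x_j):=\omega(x_j)\E\{\bar h_{k'}(x_j)\mid X_i=x_i\}.
\]
The expected product is $\langle\mathsf C_ig,\mathsf C_jg'\rangle=\langle\mathsf C_jg,\mathsf C_ig'\rangle$. Both $\mathsf C_jg$ and $\mathsf C_ig'$ are $\omega$ times a kernel $\calK_N$ with $N\ge N_0$. Lemma~\ref{lem_influence} therefore gives
\[
|\E(D_kD_{k'})|\le C\|\omega\|_\infty^2\,a^2\varepsilon^2\min(\varepsilon^2,1/N_0).
\]
Summing over $k$ and $k'$ proves the lemma.
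\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_shift}]
We use the marking and mapping theorems and the Mecke formula for Poisson processes \citep[Chapters 4--5]{last2017}.

{\bf Reweighting.} Given $y$, the pairs $(\Gamma_\ell,\sigma^\ell)$ form a Poisson process whose intensity is Lebesgue measure times the uniform law. Replace $\Gamma_\ell$ by
\[
\Gamma_\ell':=\Gamma_\ell\,e^{-\gamma\langle y,\sigma^\ell\rangle}\prod_{i=1}^N\cosh(\gamma y_i).
\]
The new pairs form a Poisson process whose intensity is Lebesgue measure times the product law with coordinate means $\tanh(\gamma y_i)$. Relabel them so that $\Gamma_1'<\Gamma_2'<\cdots$, and put $\Gamma^*:=\Gamma_1'$. Then $(\Gamma_\ell')$ is a unit-rate Poisson process. It is independent of the columns $\{y_i,(\sigma_i^\ell)_{\ell\ge1}\}$, which are independent across $i$. Given $y_i$, the $\sigma_i^\ell$ are i.i.d.\ with mean $\tanh(\gamma y_i)$.

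Fix $i\in I$. The selection probabilities are proportional to $w_\ell e^{-y_i\sigma_i^\ell}$, where
\[
w_\ell:=\frac{(\Gamma_\ell')^{-1/\gamma}e^{-H_\ell}}{\Omega},\qquad
H_\ell:=\sum_{i'\in I\setminus\{i\}}y_{i'}\sigma_{i'}^\ell,\qquad
\Omega:=\sum_\ell(\Gamma_\ell')^{-1/\gamma}e^{-H_\ell}.
\]
The pair $(w,\Gamma^*)$ is independent of column $i$. If $y_i\equiv0$, this already proves the claim.

{\bf Averaging over column $i$.} Let $y_i$ be Gaussian, and put $\bar\sigma:=\sum_\ell w_\ell\sigma_i^\ell$, $\vartheta:=\tanh y_i$ and $D:=1-\sum_\ell w_\ell^2$. The mean of $\widehat\sigma_i^I$ over the selection is
\[
\frac{\bar\sigma-\vartheta}{1-\vartheta\bar\sigma}~=~\bar\sigma-\vartheta(1-\bar\sigma^2)-\frac{\vartheta^2\bar\sigma(1-\bar\sigma^2)}{1-\vartheta\bar\sigma}.
\]
The last term is at most $y_i^2e^{2|y_i|}(1-\bar\sigma^2)$ in absolute value. Given $(w,\Gamma^*,y_i)$, the means of $\bar\sigma$ and $1-\bar\sigma^2$ are $\tanh(\gamma y_i)$ and $D\operatorname{sech}^2(\gamma y_i)$. We have $|\E y_i|=a^2/4$ and $|\tanh(y)\operatorname{sech}^2(\gamma y)-y|\le C|y|^3$. Also, for a standard Gaussian $\chi$, since $\tanh$ is odd,
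\[
\E\tanh(\gamma y_i)=-\gamma\int_0^{a^2/4}\E\operatorname{sech}^2\{\gamma(a\chi/2-v)\}\,dv~\le~-c_0\gamma a^2,
\]
where $c_0:=\frac14\E\operatorname{sech}^2(1+|\chi|)$. Combining these facts,
\begin{equation}\label{eq_column}
\E(\widehat\sigma_i^I\mid w,\Gamma^*)~\le~-c_0\gamma a^2+Ca^2D .
\end{equation}

{\bf Analysis of $D$.} Since $w_1(1-w_1)=\sum_{\ell\ge2}w_\ell w_1\le\sum_{\ell\ge2}w_\ell(1-w_\ell)$, we have $D\le2\sum_{\ell\ge2}w_\ell(1-w_\ell)$. Condition on $y$ and on $\Gamma^*=x$. The remaining points form a marked unit-rate Poisson process on $(x,\infty)$.

Add to it a point at $v$ with an independent mark, and let $H'$ be the corresponding value of $H_\ell$. This point receives weight $u/(1+u)$, where
\[
u=(v_0/v)^{1/\gamma},\qquad v_0:=(\Omega e^{H'})^{-\gamma}\le x\,e^{\gamma(H_1-H')}.
\]
The inequality uses $\Omega\ge x^{-1/\gamma}e^{-H_1}$. Since $u/(1+u)^2\le\min(u,1/u)$, the Mecke formula gives
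\[
\E\sum_{\ell\ge2}w_\ell(1-w_\ell)\le\E\int_0^\infty\min(u,1/u)\,dv=\frac{2\gamma}{1-\gamma^2}\,\E v_0\le3\gamma x\exp\Big(\gamma^2\sum_{i'\in I}y_{i'}^2\Big).
\]
The last step applies Hoeffding's lemma to the i.i.d.\ variables $H_1$ and $H'$.

Finally, a nonzero $y_{i'}$ satisfies $y_{i'}^2\le a^2(\chi^2/2+1/8)$ for a standard Gaussian $\chi$. With $\theta=\gamma^2a^2\le1/4$, this gives $\E e^{\gamma^2y_{i'}^2}\le(1-\theta)^{-1/2}e^{\theta/8}\le e^\theta$. Hence $\E(D\mid\Gamma^*=x)\le6\gamma x\,e^{\theta|I|}$. Substituting in \eqref{eq_column} completes the proof.
\end{proof}

\end{document}
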